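# The Intrinsic $\mathbb{SL}(n)$ Geometry versus Product Manifolds: A Strict Rank Hierarchy with Sharp Distortion of Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2026) propose $\mathrm{SL}(n)$ with a left-invariant Schatten-$p$ metric as a replacement for mixed-curvature product manifolds. We determine whether products can reproduce its intrinsic distance. For fixed $n\ge3$ and every $p$, a unit net of the ball of radius $R$ has distortion $\Theta(\sqrt{\log R})$ in the best product of Euclidean spaces, spheres, hyperbolic spaces and copies of $\mathbb{SL}(m)$ with $m<n$. The number of factors, their scales and the total dimension are unrestricted. The same rate holds for every irreducible symmetric space of noncompact type and rank $r\ge2$, when each factor has constant curvature or comes from a fixed finite list of symmetric spaces of rank below $r$. When $n$ may grow, we construct $N$-point subsets that need distortion $(\log N)^{\max\{1/p,1/2\}-o(1)}$ in every product of constant-curvature spaces. At $p=1$ this exponent is the largest possible for any metric. Coupling between curvature signs is not what causes these separations: at $p=2$ it can be removed with distortion $1+\sqrt2$ for every $n$.

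## 1 Introduction

The case for hyperbolic representations (Nickel & Kiela, 2017) rests on a separation theorem. A binary tree of depth $R$ needs distortion of order $\sqrt{\log R}$ in Euclidean space of any dimension (Bourgain, 1986), but embeds almost isometrically in a rescaled hyperbolic plane (Sarkar, 2011). Later work introduced products of constant-curvature spaces (Gu et al., 2019) and matrix symmetric spaces (López et al., 2021).

Li et al. (2026) argue that products are inherently limited because their factors do not interact. They introduce the space $\mathbb{SL}_p(n)$ and prove that it couples many positive and negative curvature directions. Those results describe one tangent space. They leave open whether a sufficiently large product represents the same distances. This is the question we answer: *does $\mathbb{SL}(n)$ contain metrics that no product of simpler geometries can represent, and how large is the gap?*

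Dimension and rank give no obstruction, since both can be increased by adding factors. We show that what matters is the **largest rank of a single factor**. If every factor has rank below $n-1$, the best product represents large balls of $\mathbb{SL}(n)$ no better than Euclidean space does, up to a constant. Each step from $\mathbb{SL}(n-1)$ to $\mathbb{SL}(n)$ thus yields a gap of the same order as the step from Euclidean to hyperbolic space. With growing $n$, the gap becomes a power of the logarithm of the number of points.

The hierarchy comes from noncommutativity. Harmonic map heat flow makes an embedding nearly affine on most flats at most scales. A factor of low rank must then nearly collapse some direction of a flat. A commutator identity shows that, whichever direction it collapses, the factor also collapses the same pair of distant points. More factors therefore do not help.

Related work is discussed in Appendix A, and proofs are in Appendix B.

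## 2 The $\mathbb{SL}$ Space and Product Manifolds

### 2.1 Structures and Distortion

For $1\le p\le\infty$, let $\mathbb{SL}_p(n)$ be $\mathrm{SL}(n,\mathbb R)$ with the length metric $d_p$ of the tangent norm $\|A^{-1}V\|_{S_p}$.

The *rank* of a symmetric space of noncompact type is the largest dimension of a flat in it. The space $X_n=\mathrm{SL}(n)/\mathrm{SO}(n)$ is irreducible of rank $n-1$. With their invariant Riemannian metrics, $\mathrm{SPD}(m)=\mathbb R\times X_m$, and $\mathrm{Siegel}(m)=\mathrm{Sp}(2m,\mathbb R)/\mathrm U(m)$ has rank $m$.

**Definition 2.1 (Product distortion).** Let $\mathcal F$ be a finite, possibly empty, list of symmetric spaces of noncompact type. An *$\mathcal F$-product* is a finite Riemannian product in which each factor is either

- a Euclidean space, sphere or real hyperbolic space, of any dimension and curvature, or
- an arbitrarily rescaled member of $\mathcal F$.

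For a finite metric space $S$, let $c_{\mathcal F}(S)$ be the infimum of those $D$ for which some map $f$ from $S$ to some $\mathcal F$-product $Y$ satisfies
$$d(x,y)\le d_Y(f(x),f(y))\le D\,d(x,y)\qquad(x,y\in S).$$

The product may depend on $S$. The empty list gives the usual mixed-curvature product manifolds. For a homogeneous space $M$, let $S_R(M)$ be any maximal $1$-separated subset of a ball of radius $R$.

### 2.2 Strict Rank Hierarchy

**Theorem 2.2 (Sharp distortion in products of lower rank).** *Let $X$ be an irreducible symmetric space of noncompact type and rank $r\ge2$. Suppose every member of $\mathcal F$ has rank less than $r$. There are $c,C>0$, depending only on $X$ and $\mathcal F$, such that*
$$c\sqrt{\log R}\le c_{\mathcal F}(S_R(X))\le C\sqrt{\log R}\qquad(R\ge2).$$
*The upper bound is attained in Euclidean space. Moreover, $X$ has no quasi-isometric embedding into any $\mathcal F$-product.*

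*Proof.* See Appendices B.2 and B.3. ∎

For the usual matrix geometries this gives an exact threshold.

**Corollary 2.3 (Hierarchy of $\mathbb{SL}$ spaces).** *Fix $n\ge3$ and $1\le p\le\infty$. Consider products of constant-curvature spaces and rescaled copies of $\mathbb{SL}_q(m)$, $\mathrm{SPD}(m)$ and $\mathrm{Siegel}(m-1)$, where $2\le m<n$ and $1\le q\le\infty$. The least distortion of $S_R(\mathbb{SL}_p(n))$ in such a product is $\Theta_n(\sqrt{\log R})$.*

*One factor of any of these three types with $m\ge n$, together with a Euclidean factor, gives distortion bounded independently of $R$.*

*Proof.* See Appendix B.4. ∎

**Table 1.** Least distortion of $S_R(\mathbb{SL}_p(n))$ for fixed $n\ge3$, with unrestricted total dimension.

| Available factors | Distortion |
|---|---|
| $\mathbb E$ | $\Theta(\sqrt{\log R})$ |
| $\mathbb E,\mathbb S,\mathbb H$ | $\Theta(\sqrt{\log R})$ |
| $\mathbb E,\mathbb S,\mathbb H,\mathbb{SL}(n-1),\mathrm{SPD}(n-1),\mathrm{Siegel}(n-2)$ | $\Theta(\sqrt{\log R})$ |
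| $\mathbb E$ and one of $\mathbb{SL}(n),\mathrm{SPD}(n),\mathrm{Siegel}(n-1)$ | $\Theta(1)$ |

### 2.3 Polylogarithmic Separation

The sets $S_R$ have $N=e^{\Theta(R)}$ points, so the rate above is $\sqrt{\log\log N}$. Larger matrices give an exponentially larger gap.

**Theorem 2.4 (Separation with growing matrix size).** *Fix any finite list $\mathcal F$. For every $1\le p\le\infty$ and all large $N$, there are $n\le\log N$ and an $N$-point set $S\subset\mathbb{SL}_p(n)$ with*
$$c_{\mathcal F}(S)\ge c\,(\log N)^{\max\{1/p,\,1/2\}}\exp\!\big(-C\sqrt{\log\log N}\,\log\log\log N\big).$$
*Here $C$ is absolute and $c>0$ depends only on $\mathcal F$.*

*Proof.* See Appendix B.5. ∎

Every $N$-point metric has Euclidean distortion $O(\log N)$ (Bourgain, 1985). The exponent at $p=1$ is therefore optimal.

### 2.4 Decoupling the Curvature Signs

**Proposition 2.5 (Dimension-free decoupling).** *For every $n\ge2$, polar decomposition maps $\mathbb{SL}_2(n)$ onto the Riemannian product $X_n\times\mathrm{SO}(n)$, with suitably scaled invariant metrics, with distortion at most $1+\sqrt2$.*

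*Proof.* See Appendix B.4. ∎

This product has its negative curvature in one factor and its positive curvature in the other. Its coupling capacity in the sense of Li et al. is therefore zero. That capacity is not stable under bounded distortion, whereas the obstruction in Theorem 2.2 is.

## 3 Conclusion

For $n\ge3$, the intrinsic geometry of $\mathbb{SL}(n)$ cannot be assembled from constant-curvature spaces and smaller $\mathbb{SL}$ spaces, however many are used. The loss on balls has order $\sqrt{\log R}$, and it reaches a power of $\log N$ when $n$ grows. This proves the advantage over product manifolds that motivated the space. It also shows that the advantage is shared by SPD and Siegel spaces of sufficient rank.

# Appendix

## A Related Work and Discussion

### A.1 Related Work

**Embeddings between symmetric spaces.** The closest work is that of Fisher and Whyte (2018), extended to reducible spaces by Nguyen (2018). Their rigidity theorems assume that source and target have equal rank. Fisher and Whyte point out that embeddings are poorly controlled once the rank increases. For example, $\mathbb H^3$ embeds quasi-isometrically in $\mathbb H^2\times\mathbb H^2$ (Brady & Farb, 1998). Theorem 2.2 allows arbitrary total rank and is quantitative. Haettel (2016) proves that irreducible higher-rank spaces are not coarse median, which concerns their own structure and does not address embeddings into products. Bensaid and Nguyen (2024) study the opposite direction, from products of trees into higher rank.

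**Methods.** Making a map nearly affine at most scales is the idea behind Bourgain's (1986) tree bound and coarse differentiation (Eskin et al., 2012). Hytönen and Naor (2019) use the linear heat flow for this purpose. We use the nonlinear flow, whose Bochner curvature term detects the rank of each factor. The Euclidean upper bound is a known consequence of finite Nagata dimension (Lang & Schlichenmaier, 2005), by the constructions of Assouad (1983) and Rao (1999).

**Finite subsets.** Cubes and grids in the diagonal subgroup give the classical exponent $|1/2-1/p|$, which is smaller than the exponent in Theorem 2.4 for every finite $p$. Our construction draws on the use of codes in Fourier-analytic lower bounds (Khot & Naor, 2006), relative Poincaré inequalities (Arzhantseva & Tessera, 2015), and sharp metric cotype (Eskenazis et al., 2019).

**Schatten geometry.** Left-invariant Schatten metrics were studied by Andruchow et al. (2011). López Galván (2015) compares the Frobenius case with a polar product metric, the setting of Proposition 2.5.

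### A.2 Discussion and Limitations

All results concern the intrinsic distance and worst-case distortion. They do not address the logarithmic dissimilarity used in the experiments of Li et al., or performance on a given dataset. Heisenberg factors are not covered. The constants in Corollary 2.3 depend on $n$. We claim optimality of the exponent in Theorem 2.4 only for $p=1$.

## B Proofs of the Theoretical Results

### B.1 Preliminaries

**Reduction to Hadamard targets.** Geodesic and chordal distances on a sphere agree within a factor $\pi/2$, and Euclidean space is a product of lines. In lower bounds we may therefore assume that every factor is a line, a hyperbolic space or a rescaled member of $\mathcal F$. The product $Y$ is then a Hadamard manifold.

On a Hadamard manifold the distance is jointly convex. The barycenter of finitely many points depends smoothly on their weights, and is $1$-Lipschitz for the Wasserstein-$1$ distance (Sturm, 2003).

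**Singular values.** Let $\sigma(g)$ be the vector of singular values of $g\in\mathrm{SL}(n)$. Then
$$\|\log\sigma(g)\|_p\le d_p(I,g)\le\|\log\sigma(g)\|_p+C_n.\tag{1}$$
The upper bound follows from the singular value decomposition and compactness of $\mathrm{SO}(n)$. For the lower bound, $\|\log\sigma(\cdot)\|_p$ is subadditive by Horn's majorization inequalities, and is at most $\varepsilon\|V\|_{S_p}+o(\varepsilon)$ at $I+\varepsilon V$. In particular, the quotient map $\mathbb{SL}_p(n)\to X_n$ is a quasi-isometry.

**Lemma B.1 (Hilbert embeddings).** *Let $X$ be a symmetric space of noncompact type. Then $S_R(X)$ has Euclidean distortion $O_X(\sqrt{\log R})$. There are also $K=K(X)$ and a map $\psi$ from $X$ to Hilbert space with*
$$d(x,y)\le\|\psi(x)-\psi(y)\|^2\le K\,d(x,y).\tag{2}$$

*Proof.* Homogeneous Hadamard manifolds have finite Nagata dimension (Lang & Schlichenmaier, 2005). This means that there are $b,m$ such that, for each $s>0$, $X$ has a cover by sets of diameter at most $bs$, of which at most $m$ meet any set of diameter at most $s$.

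Index coordinates by the members $B$ of this cover, and put $\Phi_s(x)=\big((s/2-d(x,B))_+\big)_B$. Then
$$\|\Phi_s(x)-\Phi_s(y)\|\le\sqrt{2m}\,\min\{d(x,y),s\},$$
and the left side is at least $s/2$ when $d(x,y)>(b+1)s$.

For the first claim, concatenate $\Phi_{2^j}$ for $1\le2^j\le2R$ with a map sending $S_R(X)$ to distinct orthonormal vectors. For (2), fix $o\in X$ and take a multiple of $\bigoplus_{j\in\mathbb Z}2^{-j/2}(\Phi_{2^j}-\Phi_{2^j}(o))$. ∎

Property (2) is invariant under rescaling. It holds with $K=1$ for lines and all real hyperbolic spaces (Faraut & Harzallah, 1974).

### B.2 A Commutator Inequality for Factors of Low Rank

In this subsection and the next, $X$ and $\mathcal F$ are as in Theorem 2.2, and constants depend only on them.

**Curvature of the factors.** There is $\gamma>0$ such that every factor, after rescaling, satisfies
$$-1\le\sec\le0,\qquad\sum_{i<j}\sec(e_i,e_j)\le-\gamma\quad\text{for all orthonormal }e_1,\dots,e_r.\tag{3}$$
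This is vacuous for lines and clear for hyperbolic spaces. In a member of $\mathcal F$, a frame with vanishing sum would be tangent to an $r$-dimensional flat. Homogeneity and compactness therefore give $\gamma$.

For a smooth map $w$ from a flat $r$-dimensional domain to a Hadamard manifold, define
$$Q(w)=-\sum_{i,j}\langle\mathcal R(\partial_iw,\partial_jw)\partial_jw,\partial_iw\rangle\ge0,\qquad\mathcal B(w)=|\nabla dw|^2+Q(w).$$
Both quantities add over the factors of a product. Both scale like squared distance when the target is rescaled. Under (3), computing in a singular basis of $dw$ gives
$$Q(w)\ge\gamma\,\sigma_r(dw)^4,\tag{4}$$
where $\sigma_r(dw)=\min_{|v|=1}|\partial_vw|$.

**Roots.** We use the Iwasawa decomposition and restricted roots of $X$ (Knapp, 2002, Chapter VI). Let $o$ be the base point, $\mathfrak a\cong\mathbb R^r$ the Cartan subspace, and $U$ the nilpotent group generated by the positive root spaces $\mathfrak g_\alpha$. For each $u\in U$, the map $a\mapsto ue^ao$ embeds $\mathfrak a$ isometrically.

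Let $\theta$ be the highest root. It is dominant and of maximal length, and $\mathfrak g_\theta$ is central in the Lie algebra of $U$. Scale $X$ so that $|\theta|=1$, and fix $0\ne E_\theta\in\mathfrak g_\theta$. Let $\Sigma$ be the set of roots $\alpha$ that are not proportional to $\theta$ and satisfy $\langle\alpha,\theta\rangle>0$. These roots are positive.

**Lemma B.2 (Root paths).** *For each $\alpha\in\Sigma$, we have $\theta-\alpha\in\Sigma$, and there are $E_\alpha\in\mathfrak g_\alpha$ and $E'_\alpha\in\mathfrak g_{\theta-\alpha}$ with $[E_\alpha,E'_\alpha]=E_\theta$. There is $\eta>0$ such that every unit $v\in\mathfrak a$ satisfies*
$$|\theta(v)|\ge\eta\qquad\text{or}\qquad\min\{|\alpha(v)|,|(\theta-\alpha)(v)|\}\ge\eta\ \text{ for some }\alpha\in\Sigma.$$

*Proof.* Any nonzero $E_\alpha\in\mathfrak g_\alpha$ belongs to an $\mathfrak{sl}_2$-triple acting on $\bigoplus_{j\in\mathbb Z}\mathfrak g_{\theta+j\alpha}$. The weight of $\mathfrak g_\theta$ is positive, so $\operatorname{ad}E_\alpha$ maps $\mathfrak g_{\theta-\alpha}$ onto it. Also $\langle\theta-\alpha,\theta\rangle>0$ by Cauchy–Schwarz. This proves the first claim.

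Irreducibility and $r\ge2$ imply that $\Sigma$ is nonempty. Its span $V$ contains $\theta$, and hence every root not orthogonal to $\theta$. Suppose a root $\beta\perp\theta$ is not orthogonal to some $\alpha\in\Sigma$. The reflected root $s_\beta\alpha$ lies in $\Sigma$, so $\beta\in V$. Thus every root lies in $V\cup V^\perp$, and irreducibility gives $V=\mathfrak a^*$.

Choose $\eta$ so that $\max_{\alpha\in\Sigma}|\alpha(v)|\ge2\eta$ for all unit $v$. The alternative follows. ∎

For $\mathrm{SL}(n)$, these relations are the matrix-unit identities $[E_{1j},E_{jn}]=E_{1n}$.

The next lemma says that two nearly geodesic curves that end together also start together, unless they are fast.

**Lemma B.3 (Slow curves do not branch).** *Let $Y$ be a Hadamard manifold with $-1\le\sec\le0$, and let $T\ge1$. For smooth curves $\xi,\zeta:[0,T]\to Y$, put*
$$\varepsilon=\int_0^T\big(|\nabla_t\xi'|+|\nabla_t\zeta'|\big)\,dt+\int_{T-1}^Td(\xi,\zeta)\,dt.$$
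*Then, with $C_T$ depending only on $T$,*
$$d(\xi(0),\zeta(0))+(|\zeta'(0)|-1)_+\le C_T\big(\varepsilon+(|\xi'(0)|-1)_+\big).$$

*Proof.* Let $\bar\xi$ be the constant-speed geodesic with the same endpoints as $\xi$, and let $h=d(\xi,\bar\xi)$. Convexity gives $h''\ge-|\nabla_t\xi'|$ wherever $h>0$. Using the Green function on each component of $\{h>0\}$, we get $h(t)\le\varepsilon t$. In particular, $|\xi'(0)-\bar\xi'(0)|\le\varepsilon$. The same holds for $\zeta$. After multiplying $\varepsilon$ by $1+2T$, we may thus assume that both curves are geodesics. Call their speeds $s$ and $\tilde s$.

Choose $t_1\in[T-1,T-\frac23]$ and $t_2\in[T-\frac13,T]$ at which their distance is at most $3\varepsilon$. Then
$$|s-\tilde s|\le18\varepsilon,\qquad d(\xi(0),\zeta(0))\le3\varepsilon+T(2s+18\varepsilon).$$
This proves the bound on speed. It also proves the bound on distance if $s\ge2$ or $\varepsilon\ge1$.

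Otherwise both speeds are at most $20$. Join $\xi(t_i)$ to $\zeta(t_i)$ by geodesics $c_i:[0,1]\to Y$. Let $\xi_\lambda$ be the geodesic with $\xi_\lambda(t_i)=c_i(\lambda)$ for $i=1,2$. Its speed is at most $20$ by convexity. The Jacobi field $J=\partial_\lambda\xi_\lambda$ therefore satisfies $|J''|\le400|J|$ and $|J(t_i)|\le3\varepsilon$.

Since $|J|$ is convex, it is at most $3\varepsilon$ on $[t_1,t_2]$. Taylor's formula in a parallel frame gives $|J'(t_1)|\le C\varepsilon$, and Gronwall's inequality gives $|J(0)|\le C_T\varepsilon$. Integrate over $\lambda$. ∎

Let $\Gamma$ be the following graph with two terminal vertices $\mathsf s,\mathsf t$. They are joined by one edge labelled $\theta$. For each $\alpha\in\Sigma$, they are also joined by a path of four edges labelled $\alpha,\theta-\alpha,\alpha,\theta-\alpha$. Put $T=1+3/\eta$ and $\rho=T+1$. Let $B_\rho$ denote the ball of radius $\rho$ about $0\in\mathfrak a$.

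**Proposition B.4 (Commutator inequality).** *Let $Y$ be a product of rescaled Hadamard manifolds satisfying (3). Given a smooth map $w_g:B_\rho\to Y$ for each vertex $g$ of $\Gamma$, we have*
$$\int_{B_1}d(w_{\mathsf s},w_{\mathsf t})^2\le C\sum_g\int_{B_\rho}\mathcal B(w_g)+C\sum_{(g,g',\beta)}\int_{B_\rho\cap\{\beta\ge2\}}d(w_g,w_{g'})^2.\tag{5}$$
*The last sum is over edges $gg'$ with label $\beta$. The constant does not depend on $Y$.*

*Proof.* All terms add over factors and scale alike. We may therefore assume that $Y$ is one factor satisfying (3). Let $\Delta$ be the right side of (5) with $C=1$, and let $w=w_{\mathsf s}$.

For $x,y\in B_1$ and every unit $v$,
$$\big||\partial_vw(x)|-|\partial_vw(y)|\big|\le G(x,y):=2\int_0^1|\nabla dw|((1-t)x+ty)\,dt.$$
Apply Cauchy–Schwarz, then change variables in $x$ for $t\le\frac12$ and in $y$ for $t\ge\frac12$. This gives $\iint G^2\le C\Delta$. Hence some $y\in B_1$ satisfies
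$$Q(w)(y)+\int_{B_1}G(x,y)^2\,dx\le C\Delta.$$
Let $v$ be a unit vector minimizing $|\partial_vw(y)|$, and put $m_g=(|\partial_vw_g|-1)_+$. By (4) and $(s-1)_+\le s^2$,
$$\int_{B_1}m_{\mathsf s}^2\le C\Delta.$$

By Lemma B.2, there is a path from $\mathsf s$ to $\mathsf t$ with at most four edges, all of whose labels satisfy $|\beta(v)|\ge\eta$. For an edge $gg'$ of this path, choose the sign so that $\beta(\pm v)\ge\eta$. For $x\in B_1$, apply Lemma B.3 to the curves $w_g(x\pm tv)$ and $w_{g'}(x\pm tv)$. For $t\in[T-1,T]$ we have $\beta(x\pm tv)\ge2$. Squaring and integrating in $x$ gives
$$\int_{B_1}\big(d(w_g,w_{g'})^2+m_{g'}^2\big)\le C\Delta+C\int_{B_1}m_g^2.$$
Iterate along the path and use the triangle inequality. ∎

The direction $v$ and the path depend on the factor, but inequality (5) does not. This is why any number of factors is allowed.

### B.3 Heat Flow and Proof of the Rank Hierarchy

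**Lemma B.5 (Summability over scales).** *Let $\mathbb T$ be a flat torus, $Y$ a Hadamard manifold, and $w_0:\mathbb T\to Y$ smooth. Let $w_t$ be its harmonic map heat flow, and put*
$$\Theta_t=\mathcal B(w_t)+t^{-2}d(w_t,w_0)^2.$$
*Then $\int_0^\infty\int_{\mathbb T}\Theta_t\,dt\le3\int_{\mathbb T}|dw_0|^2$.*

*Proof.* The flow exists for all time (Eells & Sampson, 1964). Noncompactness of $Y$ causes no difficulty, because squared distance to a fixed point is a subsolution along the flow, so the image stays in a compact ball.

Put $b(t)=\|\partial_tw_t\|_{L^2}$. The energy identity and the integrated Bochner formula on a flat torus give
$$\frac d{dt}\int_{\mathbb T}|dw_t|^2=-2b(t)^2,\qquad b(t)^2=\int_{\mathbb T}\mathcal B(w_t).$$
Thus $\int_0^\infty b^2\le\frac12\int|dw_0|^2$. Also $\|d(w_t,w_0)\|_{L^2}\le\int_0^tb$. By Hardy's inequality, the second term of $\Theta_t$ contributes at most $4\int_0^\infty b^2$. ∎

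**Proposition B.6 (Coarse lower bound).** *Let $Y$ be as in Proposition B.4, and let $R\ge2$ and $D\ge1$. Suppose a map $f$ from the ball $B(o,R)\subset X$ to $Y$ satisfies*
$$d(x,y)-D\le d_Y(f(x),f(y))\le D\,(d(x,y)+1).\tag{6}$$
*Then $D\ge c\sqrt{\log R}$.*

*Proof.* We may assume that $R$ is large. Compose $f$ with a Borel nearest-point map onto a finite $1$-net, and replace $D$ by $3D$. Now $f$ is Borel and takes finitely many values.

**A family of flats.** Fix a compact symmetric neighborhood $O$ of the identity in $U$ that contains $\exp(\tau E)$ for $|\tau|\le1$ and all the chosen root vectors $E$. Fix $a_0\in\mathfrak a$ with $\alpha(a_0)\ge1$ for every positive root. For an integer $L$, put
$$M=(\sqrt r+2)L,\qquad\Omega=e^{Ma_0}Oe^{-Ma_0}.$$
Then $\Omega$ contains $\exp(\tau E)$ for $|\tau|\le e^M$. Haar measure on $U$ is bi-invariant, and conjugation scales it by a constant. Hence the set $\Omega^5$ of fivefold products satisfies $|\Omega^5|\le C|\Omega|$, independently of $L$.

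For $u\in\Omega^5$ and $a\in[-2L,2L]^r$, we have $d(o,ue^ao)\le CL$. Choose $L\asymp R$ so that all these points lie in $B(o,R)$.

**Smoothing.** Let $\mathbb T=(\mathbb R/8L\mathbb Z)^r$. Extend $f_u(a)=f(ue^ao)$ from $[-2L,2L]^r$ to $\mathbb T$ by reflection. Take a partition of unity $(\varphi_i)$ formed by the integer translates of a fixed smooth bump. Let $w_0^u(a)$ be the barycenter of the points $f_u(i)$ with weights $\varphi_i(a)$. By (6), $w_0^u$ is smooth, $CD$-Lipschitz and within $CD$ of $f_u$.

Let $w_t^u$ and $\Theta_t^u$ be given by Lemma B.5. Only finitely many initial maps occur, and they depend measurably on $u$. Therefore
$$\int_0^\infty\int_{\Omega^5}\int_{\mathbb T}\Theta_t^u\,da\,du\,dt\le CD^2L^r|\Omega|.\tag{7}$$

**One scale.** Let $C_1D\le\ell\le L/\rho$, where $C_1$ is a large constant. Put $t=\ell^2$, and take $b\in[-L,L]^r$. Define the following elements of $\Omega$:
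$$x_\alpha=\exp(e^{\alpha(b)+\ell}E_\alpha),\quad y_\alpha=\exp(e^{(\theta-\alpha)(b)+\ell}E'_\alpha),\quad z=\exp(e^{\theta(b)+2\ell}E_\theta).$$
Since $E_\theta$ is central, $x_\alpha y_\alpha x_\alpha^{-1}y_\alpha^{-1}=z$. Assign $1$ to $\mathsf s$ and $z$ to $\mathsf t$. Assign the partial products of this commutator to the inner vertices of the path indexed by $\alpha$.

For $E\in\mathfrak g_\beta$,
$$d(u\exp(\tau E)e^ao,\,ue^ao)=d(\exp(\tau e^{-\beta(a)}E)o,\,o).$$
This identity has two consequences for $u\in\Omega$.

- On an edge $gg'$ labelled $\beta$, we have $d(f_{ug}(a),f_{ug'}(a))\le CD$ whenever $\beta(a-b)\ge2\ell$.
- For $|a-b|\le\ell$, we have $d(f_u(a),f_{uz}(a))\ge c\ell-D$. Indeed, the parameter is at least $e^\ell$, and $\tau\mapsto\exp(\tau E_\theta)o$ is a horocycle in a totally geodesic hyperbolic plane.

Apply (5) to the maps $a\mapsto w_t^{ug}(b+\ell a)$. This change of variables multiplies $\mathcal B$ by $\ell^4$. Also $d(w_t^{ug},f_{ug})^2\le2\ell^4\Theta_t^{ug}+CD^2$. We obtain
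$$c\,\ell^{r+2}\le C\ell^4\sum_g\int_{B(b,\rho\ell)}\Theta_t^{ug}+CD^2\ell^r.$$
For large $C_1$, the last term is absorbed by the left side.

Integrate over $u\in\Omega$, using $\Omega g\subset\Omega^5$, and then over $b\in[-L,L]^r$. This gives
$$\int_{\Omega^5}\int_{\mathbb T}\Theta_t^u\,da\,du\ge\frac{cL^r|\Omega|}{t}\qquad\big(C_1^2D^2\le t\le L^2/\rho^2\big).$$

**All scales.** Integrating in $t$ and using (7) yields $\log\big(L/(\rho C_1D)\big)\le CD^2$. This also holds if the interval of scales is empty. Since $L\asymp R$, the claim follows. ∎

*Proof of Theorem 2.2.* The upper bound is Lemma B.1. For the lower bound, make the reduction of Appendix B.1. An embedding of $S_R(X)$ with distortion $D$, composed with a nearest-point map, satisfies (6) with $2D$. Proposition B.6 applies. A quasi-isometric embedding of $X$ would, after rescaling the target, satisfy (6) with one value of $D$ for all $R$, which is impossible. ∎

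### B.4 Proofs of Decoupling and the $\mathbb{SL}$ Hierarchy

*Proof of Proposition 2.5.* Write a smooth curve as $A=PO$, with $P$ positive definite and $O\in\mathrm{SO}(n)$. Then
$$O(A^{-1}\dot A)O^\top=P^{-1}\dot P+W,\qquad W=\dot OO^\top=-W^\top.$$
The symmetric part of $P^{-1}\dot P$ is $S=\frac12P^{-1}\frac{d(P^2)}{dt}P^{-1}$. Its Frobenius norm is a fixed multiple of the speed of $P^2$ in $X_n$.

In an eigenbasis of $P$, with eigenvalues $\lambda_i$, the skew part of $P^{-1}\dot P$ has entries $\tau_{ij}S_{ij}$, where $\tau_{ij}=(\lambda_j-\lambda_i)/(\lambda_j+\lambda_i)\in[-1,1]$. Hence
$$\|A^{-1}\dot A\|_F^2=\sum_{i,j}\big(S_{ij}^2+(\tau_{ij}S_{ij}+W_{ij})^2\big).$$
Compare this with the product metric $\sum_{i,j}(2S_{ij}^2+W_{ij}^2)$. Relative to $2s^2+w^2$, the form $s^2+(\tau s+w)^2$ has determinant $\frac12$ and trace at most $2$. Its eigenvalues lie between $1-2^{-1/2}$ and $1+2^{-1/2}$. The square root of their ratio is at most $1+\sqrt2$. Integrating along curves proves the claim. ∎

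*Proof of Corollary 2.3.* By Proposition 2.5 and equivalence of norms, $\mathbb{SL}_q(m)$ embeds in $X_m\times\mathbb R^{m^2}$ with distortion bounded in terms of $m$. Every product under consideration thus embeds with distortion $O_n(1)$ in an $\mathcal F$-product, where
$$\mathcal F=\{X_m,\ \mathrm{Siegel}(m-1):2\le m<n\}.$$
All these spaces have rank below $n-1$. Since $\mathbb{SL}_p(n)$ is quasi-isometric to $X_n$, Proposition B.6 gives the lower bound.

On a $1$-separated set, the additive error of a quasi-isometric embedding can be removed by adding a Euclidean factor in which the points are distinct orthonormal vectors. The upper bound then follows from Lemma B.1.

The same observation proves the last claim. For $m\ge n$, the space $X_n$ embeds quasi-isometrically in $\mathbb{SL}_q(m)$ and $\mathrm{SPD}(m)$ by block inclusion. It also embeds quasi-isometrically in $\mathrm{Siegel}(n-1)\subset\mathrm{Siegel}(m-1)$, by Fisher and Whyte (2018, Theorem 1.4). ∎

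### B.5 Proof of Polylogarithmic Separation

We build a lattice of Hankel matrices on which a map to a product cannot, on average, make a full-rank step much longer than a rank-one step. Constants in this subsection depend only on $\mathcal F$.

**Hankel matrices.** For a large integer $k$, put
$$\ell=2^k,\quad\nu=\ell^k,\quad m=(2\ell-1)^k,\quad L=4k\ell,\quad H=L^{2kL},\quad\Xi=\{1,\dots,L\}^k.$$
For $x\in\Xi$, define vectors of monomials
$$w(x)=(x^\mu)_{\mu\in\{0,\dots,\ell-1\}^k}\in\mathbb Z^\nu,\qquad W(x)=(x^\mu)_{\mu\in\{0,\dots,2\ell-2\}^k}\in\mathbb Z^m.$$
For $y\in\mathbb Z^m$, let $\mathcal H(y)$ be the $\nu\times\nu$ matrix $(y_{\mu+\mu'})$. Then $\mathcal H(W(x))=w(x)w(x)^\top$.

Put $Z=(L!)^ke_{(\ell-1,\dots,\ell-1)}$. The matrix $\mathcal H(Z)$ is a nonzero multiple of a permutation matrix. The numbers $\nu$, $\|W(x)\|_1$ and $\|Z\|_1$ are all at most $H$.

**Lemma B.7 (Integer interpolation).** *If $\Xi'\subset\Xi$ has density at least $\frac12$, then $Z=\sum_{x\in\Xi'}c_xW(x)$ for integers $c_x$ with $\sum|c_x|\le H$.*

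*Proof.* Put $\delta=2\ell-2$. In one variable, take any $\delta+1$ nodes in $\{1,\dots,L\}$. The denominator of the Lagrange polynomial at a node $x$ divides $(x-1)!(L-x)!$, and hence $L!$. Its numerator has coefficients of absolute value at most $(L+1)^\delta$. Thus each $L!\,e_j$ is an integer combination of the monomial vectors at these nodes. The absolute values of the coefficients sum to at most $(\delta+1)L!(L+1)^\delta\le L^{2L}$.

A subset of $\{1,\dots,L\}^j$ of density greater than $j\delta/L$ has at least $\delta+1$ fibers over the first coordinate with density greater than $(j-1)\delta/L$. The vector $W(x)$ is a tensor product of one-variable monomial vectors. By induction on $j$, each $(L!)^je_\mu$ is an integer combination over such a subset, with absolute coefficient sum at most $L^{2jL}$. Finally, $k\delta/L<\frac12$. ∎

Let $G=(\mathbb Z/H^6\mathbb Z)^m$, represented by $\{0,\dots,H^6-1\}^m$. Below, $y,y'\in G$, $x\in\Xi$ and $\lambda\in\{0,\dots,H^3-1\}$ are independent and uniform. Each of the additions $y+\lambda W(x)$ and $y+Z$ wraps around with probability at most $H^{-2}$.

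**Lemma B.8 (Rank-one steps control a full-rank step).** *Every map $f$ from $G$ to an $\mathcal F$-product satisfies*
$$\mathbb E\,d(f(y),f(y+Z))^2\le C\,\mathbb E\,d(f(y),f(y+\lambda W(x)))^2+CH^{-4}\,\mathbb E\,d(f(y),f(y'))^2.\tag{8}$$

*Proof.* By the reduction of Appendix B.1 and additivity, it suffices to treat one factor satisfying (2). Put $\Psi=\psi\circ f$. Let $\tau$ be translation by $Z$, and let $\mathcal A$ be the average of the translations by $\lambda W(x)$.

Consider a character $y\mapsto e^{2\pi i\langle\omega,y\rangle}$ of $G$. Suppose that $\langle\omega,W(x)\rangle$ is at distance at least $H^{-3}$ from $\mathbb Z$ for at least half of all $x$. For those $x$, the average of the geometric series in $\lambda$ has modulus at most $\frac12$. The multiplier of $\mathcal A$ then has modulus at most $\frac34$. In the opposite case, Lemma B.7 puts $\langle\omega,Z\rangle$ within $H^{-2}$ of $\mathbb Z$. The multiplier of $1-\tau$ then has modulus at most $2\pi H^{-2}$.

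Let $J$ be the least integer with $(3/4)^J\le H^{-2}$. For $j\le J$, the operator $(1-\tau)\mathcal A^j$ on Hilbert-valued functions has norm at most $9(3/4)^j$ on $L^2$, and at most $2$ on $L^\infty$. By the Riesz–Thorin theorem, its norm on $L^4$ is at most $5(3/4)^{j/2}$. The identity
$$(1-\tau)\Psi=\sum_{j<J}(1-\tau)\mathcal A^j(1-\mathcal A)\Psi+(1-\tau)\mathcal A^J(\Psi-\mathbb E\Psi)$$
therefore gives
$$\|(1-\tau)\Psi\|_4\le C\|(1-\mathcal A)\Psi\|_4+5H^{-1}\|\Psi-\mathbb E\Psi\|_4.$$
Take fourth powers, and use Jensen's inequality and (2). ∎

*Proof of Theorem 2.4.* Put $n=2\nu$. We use two finite configurations that depend on a parameter $t$. All limits are taken as $t\to\infty$ with $k$ fixed.

**The exponent $1/p$.** Take the points
$$A(y)=\begin{pmatrix}I&t\mathcal H(y)\\0&I\end{pmatrix},\qquad y\in G.$$
Each singular value $s$ of $M$ gives singular values $(\sqrt{s^2+4}\pm s)/2$ of $\left(\begin{smallmatrix}I&M\\0&I\end{smallmatrix}\right)$. By (1),
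$$d_p(A(y),A(y'))/\log t\longrightarrow\big(2\operatorname{rank}(\mathcal H(y)-\mathcal H(y'))\big)^{1/p}.$$
Fix a large $t$ and an embedding of this normalized metric with distortion $D$. The left side of (8) is at least $c\nu^{2/p}$. The right side is at most $CD^2(1+H^{-2}\nu^2)\le CD^2$. Hence
$$D\ge c\,\nu^{1/p}.\tag{9}$$

**The exponent $1/2$.** Put $h=\lceil\sqrt\nu\rceil$. For $a\in\{0,\dots,h\}^\Xi$, define
$$B_a=\Big(\sum_{x\in\Xi}t^{-2a_x}w(x)w(x)^\top\Big)^{1/2},\qquad A(a,y)=\begin{pmatrix}I&\mathcal H(y)\\0&I\end{pmatrix}\begin{pmatrix}B_a&0\\0&B_a^{-1}\end{pmatrix}.$$
The vectors $w(x)$ span $\mathbb R^\nu$, so $B_a$ is positive definite. The matrix $A(a,y)^{-1}A(a,y')$ is unipotent, with corner block
$$M=B_a^{-1}(\mathcal H(y')-\mathcal H(y))B_a^{-1}.$$
Normalize the metric as $\hat d=d_p/(n^{1/p}\log t)$. For large $t$, (1) gives four estimates.

1. If $\|a-a'\|_\infty\le1$, then $\hat d(A(a,y),A(a',y))\le2$. This holds because $t^{-2}B_a^2\preceq B_{a'}^2\preceq t^2B_a^2$.
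2. We always have $\hat d(A(a,y),A(a,y'))\le3h$, because $\|B_a^{-1}\|=O(t^h)$.
3. If $a_x=0$ and $y'-y=\lambda W(x)$ in $\mathbb Z^m$, this distance is at most $1$, because $|B_a^{-1}w(x)|\le1$.
4. If $a_x<h$ for at most $\nu/4$ indices $x$, and $y'-y=Z$ in $\mathbb Z^m$, this distance is at least $h/4$.

To prove the fourth estimate, note that $\|B_a\|=O(1)$ and all but $\nu/4$ singular values of $B_a$ are $O(t^{-h})$. The latter property passes to $M^{-1}=B_a\mathcal H(Z)^{-1}B_a$. Thus $M$ has at least $3\nu/4$ singular values of order at least $t^h$. The distance is therefore at least $(3/8)^{1/p}h-o(1)$.

We now choose $a$ at random. Let $s$ be the least integer with $(3/4)^s|\Xi|\le\nu/8$. Since $|\Xi|=(4k)^k\nu$, we have $s=O(k\log k)$. For uniform $b\in(\mathbb Z/8h\mathbb Z)^{\Xi\times\{1,\dots,s\}}$, put
$$a_x(b)=\min\Big\{h,\ \max_{i\le s}\operatorname{dist}\big(b_{x,i},\{0,\dots,4h-1\}\big)\Big\},$$
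where distance is measured on the cycle. Then $\Pr(a_x(b)<h)\le(3/4)^s$. By Markov's inequality, the condition on $a$ in estimate 4 holds with probability at least $\frac12$.

Suppose the points $A(a(b),y)$, with the metric $\hat d$, embed with distortion $D$ in a Hadamard $\mathcal F$-product. Call their images $f(b,y)$.

We use Theorem 5 of Eskenazis et al. (2019). For even $q$ and any map $g$ from $(\mathbb Z/2q\mathbb Z)^j$ to a Hadamard space, it states that
$$\sum_{i=1}^j\mathbb E\,d(g(b+qe_i),g(b))^2\le(4\sqrt j+q)^2\,\mathbb E\,d(g(b+\epsilon),g(b))^2,$$
where $b$ and $\epsilon\in\{\pm1\}^j$ are independent and uniform. Take $q=4h$ and $j=s|\Xi|$. Estimate 1 gives
$$\sum_{x,i}\mathbb E\,d(f(b+4he_{x,i},y),f(b,y))^2\le Cs|\Xi|D^2.$$
Define
$$\Delta_x(b,y)=\max_{I\subset\{1,\dots,s\}}d\Big(f(b,y),\,f\big(b+4h\textstyle\sum_{i\in I}e_{x,i},\,y\big)\Big).$$
Bound the squared maximum by the sum over $I$, and apply the triangle inequality and Cauchy–Schwarz. Averaging over $x$ as well, we get $\mathbb E\Delta_x^2\le C2^ss^2D^2$.

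For every $b$ and $x$, one of these shifts makes $a_x=0$. Estimates 2 and 3 therefore give
$$d(f(b,y),f(b,y+\lambda W(x)))\le\Delta_x(b,y)+\Delta_x(b,y+\lambda W(x))+D(1+3h\mathbf 1_{\rm wrap}).$$
Since $h\le H$, the mean square of the right side is at most $C2^ss^2D^2$.

Apply (8) for each $b$ and average. By estimate 4, its left side is at least $ch^2$. By estimate 2, its last term is at most $CD^2$. Hence $h^2\le C2^ss^2D^2$, so
$$D\ge c\sqrt\nu\,2^{-O(k\log k)}.\tag{10}$$

**Counting points.** We have $\nu=2^{k^2}$. The logarithm of the size of either configuration is at most
$$s|\Xi|\log(8h)+6m\log H\le2^{k^2+C_0k\log k}$$
for an absolute constant $C_0\ge1$. Given $N$, take the largest $k$ for which the right side is at most $\log N$. Then
$$k\asymp\sqrt{\log\log N},\qquad n\le\log N,\qquad\nu\ge2^{-O(k\log k)}\log N.$$
Add arbitrary points to reach cardinality $N$, which cannot decrease the distortion. Inequality (9) for $p\le2$ and inequality (10) for $p\ge2$ complete the proof. ∎
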